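\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Hamil}{\mathcal H}
\newcommand{\Htot}{\mathcal H_{\rm tot}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calL}{\mathcal L}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\tU}{\tilde U}
\newcommand{\tV}{\tilde V}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}
\newtheorem{cor}{Corollary}

\title[Convergence of Alternating Directions HMC]{On Convergence of the Alternating Directions HMC Algorithm: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

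\begin{document}

\begin{abstract}
We revisit the convergence theorem of Ghosh, Lu and Nowicki for Metropolis-adjusted leapfrog Hamiltonian Monte Carlo (HMC) with a general auxiliary distribution. The theorem is false as stated, so it cannot be proved at full strength. Its inequality fails for Gaussians, and under its assumptions the chain can converge only polynomially fast at every small step size.

We give a short proof of a corrected theorem for the same class of energies, including alternating directions and stochastic gradients. The bound is geometric down to an exponentially small level, at a rate one power of the step size better than the one claimed, and polynomial afterwards. The proof is an integration by parts in symplectic coordinates followed by H\"older's inequality. It uses no conductance, no comparison with the exact flow and no third derivatives.
\end{abstract}

\maketitle

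\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo samples a \emph{target} distribution $\pi\propto e^{-U}$ on $\Real^d$ with the aid of an \emph{auxiliary} distribution $\bbg\propto e^{-V}$. Each transition draws a momentum from $\bbg$, performs $K$ leapfrog steps of size $\eta$ for the energy $\Hamil(q,p)=U(q)+V(p)$, and ends with a Metropolis test. When $\bbg$ is asymmetric, the Alternating Directions algorithm (AD-HMC) of~\cite{ADHMC} keeps the chain reversible by adding a backward trajectory.

\textbf{The claimed theorem.}
Let $U$ and $V$ be strongly convex with Lipschitz gradients, and let $\hat\pi^n$ be the law after $n$ transitions from $\hat\pi$. The main result of Ghosh, Lu and Nowicki~\cite[Theorem~3.1]{GLN} asserts that
\begin{equation}
\label{eqn:claim}
d_{TV}(\hat\pi^n,\pi)\le\Big(1-\frac{K\eta^3\sigma_V^2}{4}\Big)^n d_{TV}(\hat\pi,\pi)
\qquad\text{whenever }\eta<\eta_*,
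\end{equation}
with no restriction on $K$ or $\hat\pi$. The constants $\sigma_V^2$ and $\eta_*$ depend only on $U$ and $V$, and they are positive when the third derivatives are bounded. The one further hypothesis, $\ex_\bbg\nabla^2V=\ex_\bbg[\nabla V\nabla V^{T}]$, always holds by integration by parts.

This statement is false, for three separate reasons (Propositions~\ref{pro:gauss} and~\ref{pro:slow}). Convergence is not uniform in $\hat\pi$. For some $K$ the chain does not move. Most seriously, convergence need not be geometric even when $K=1$, $\eta$ is small and $d\hat\pi/d\pi$ is bounded. We therefore do not prove~\eqref{eqn:claim}. We prove instead that, when $K\eta$ is below an explicit dimension-free threshold,
\[
d_{TV}(\hat\pi^n,\pi)\le\tfrac12\osc\Big(\frac{d\hat\pi}{d\pi}\Big)\,(1+2\delta\gamma n)^{-1/(4\delta)} .
\]
Here $\delta$ is of order $K\eta^2$, and $\gamma$ is of order $\min\{(K\eta)^2,1/d\}$ when $\delta d\le1$.

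\textbf{Convergence analysis.}
The proof rests on two observations. First, the leapfrog map is exactly symplectic. This yields explicit test functions that are orthogonal to every function of the proposed position, and duality turns them into a Poincar\'e inequality for the proposal. Second, a proposal multiplies the energy by at most $1+\delta$. Accepted moves therefore dominate unadjusted moves started from the slightly colder density $e^{-(1+\delta)\Hamil}$. We apply the Poincar\'e inequality at that temperature and return to $\pi$ by H\"older's inequality.

\textbf{Literature review.}
The plan of bounding a Dirichlet form for general $V$ comes from~\cite{GLN}. For Gaussian momentum, mixing bounds for adjusted HMC are proved through conductance in~\cite{CDWY,CGJ}, and for random integration times in~\cite{BR}. Several of these bounds are sharper than ours in their setting, under additional smoothness. Conditions for and against geometric ergodicity are studied in~\cite{DMS17,LBBG}, and for other kinetic energies in~\cite{LFR}.

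The closest work in spirit is that of Andrieu and Power~\cite{AP}. They avoid conductance for random walk Metropolis by using a smoothing kernel with bounded Fisher information. Our argument never differentiates the proposal density, which would require third derivatives. The duality based on Bochner's formula is H\"ormander's $L^2$ method, in the form used in~\cite{CFM}. Phase space test functions built from a Poisson equation are standard in hypocoercivity~\cite{DMS15,CLW}. Weak Poincar\'e inequalities and the polynomial rates they imply are developed in~\cite{Liggett,RW,ALPW}. Resonance~\cite{Mackenzie} and rejection in the tails~\cite{RT} are known obstructions to convergence.

\textbf{Summary of contributions.}

\textbf{Counterexamples:} We disprove~\eqref{eqn:claim} and the spectral gap estimate~\cite[Lemma~3.2]{GLN} from which it was derived.

\textbf{Convergence:} We prove explicit bounds for HMC, AD-HMC and their stochastic gradient versions, assuming only strong convexity and Lipschitz gradients.

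\textbf{Methods:} The ingredients that we have not seen elsewhere are the exact test function~\eqref{eqn:F} for a discrete symplectic map and its use at a lower temperature to absorb the Metropolis test.

\textbf{Organization of the paper.}
Sec.~\ref{sec:algorithms} sets up the algorithms and three elementary estimates. Sec.~\ref{sec:convergence} proves the corrected theorem from a key lemma, whose proof is Appendix~\ref{sec:key}. Sec.~\ref{sec:ramifications} and Appendix~\ref{sec:slow} contain the counterexamples and two complements, and Sec.~\ref{sec:conclusions} concludes.

\section{Algorithms and Assumptions}
\label{sec:algorithms}

\subsection*{Definitions, Notations and Assumptions}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|$ for $L^2$ norms. Also $\osc h=\sup h-\inf h$ and $d_{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$. The class $\calS_{\ell,L}$ consists of the $\ell$-strongly convex functions with $L$-Lipschitz gradient.

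\begin{asm}
\label{asm:convex}
$U\in\calS_{\ell_U,L_U}$ and $V\in\calS_{\ell_V,L_V}$ with $\ell_U,\ell_V>0$. Additive constants are chosen so that $\min U=\min V=0$.
\end{asm}

Throughout the paper,
\begin{equation}
\label{eqn:parameters}
\kappa_U=\frac{L_U}{\ell_U},\quad \kappa_V=\frac{L_V}{\ell_V},\quad
\tau=K\eta\sqrt{L_UL_V},\quad
\lambda=\frac{\tau^2}{16\,\kappa_U\kappa_V^2\,(1+8\tau\sqrt d)^2}.
\end{equation}
In the variables $(\sqrt{L_U}\,q,\sqrt{L_V}\,p)$ the algorithms below keep their form, with step size $\eta\sqrt{L_UL_V}$. Hence \emph{in all proofs, except those of the counterexamples, we take $L_U=L_V=1$}. Then $\tau=K\eta$. Moreover $|\nabla\Hamil|^2\le2\Hamil$, because $0\le\Hamil(z-\nabla\Hamil(z))\le\Hamil(z)-\frac12|\nabla\Hamil(z)|^2$.

\subsection*{Dirichlet Form}
Let $M$ be the Markov operator of a $\pi$-reversible chain $(X_n)$ with $X_0\sim\pi$. We use the Dirichlet form of $M^2$, which makes a separate study of the negative spectrum unnecessary. Expanding the square and using self-adjointness gives
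\begin{equation}
\label{eqn:dirichlet}
\ex\big(h(X_0)-Mh(X_1)\big)^2=\|h\|^2-\|Mh\|^2=\var_\pi h-\var_\pi Mh .
\end{equation}

\subsection*{Hamiltonian Monte Carlo Algorithms}

\textbf{Leapfrog.}
The map $\Phi(q,p)=(Q,P)=(q_K,p_K)$ is obtained from $(q_0,p_0)=(q,p)$ by iterating
\begin{equation}
\label{eqn:leapfrog}
\begin{gathered}
p_{k+1/2}=p_k-\tfrac\eta2\nabla U_k(q_k),\qquad
q_{k+1}=q_k+\eta\nabla V(p_{k+1/2}),\\
p_{k+1}=p_{k+1/2}-\tfrac\eta2\nabla U_{k+1}(q_{k+1}).
\end{gathered}
\end{equation}
With exact gradients, $U_k=U$ for every $k$. The backward map $\Phi^-$ uses $-\eta$ in place of $\eta$. Each substep is a shear by a gradient, so both maps are symplectic and preserve volume.

\textbf{HMC.}
Here $V$ is even; it is Gaussian in~\cite[Algorithm~1]{GLN}. From $q$, draw $p\sim\bbg$ and propose $Q$. The total energies before and after the move are $\Htot=\Hamil(q,p)$ and $\Htot'=\Hamil(Q,P)$.

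\textbf{AD-HMC.}
Here $V$ need not be even~\cite[Algorithm~2]{GLN}. Draw $p,p'\sim\bbg$ independently, compute $(Q,P)=\Phi(q,p)$ and $(Q',P')=\Phi^-(Q,p')$, and propose $Q'$. Now $\Htot=U(q)+V(p)+V(p')$ and $\Htot'=U(Q')+V(P')+V(P)$.

\textbf{Acceptance.}
Both algorithms accept with probability $\min\{1,e^{\Htot-\Htot'}\}$, and otherwise stay at $q$.

\textbf{Stochastic gradients.}
The acceptance test is unchanged, but each trajectory uses fresh random potentials.

\begin{asm}
\label{asm:oracle}
The $U_k$ are independent copies of a random convex function with $L_U$-Lipschitz gradient, independent of the position and the momenta.
\end{asm}

After enlarging $L_U$, this is weaker than~\cite[Assumption~3]{GLN}.

\textbf{Reversibility.}
The maps $(q,p)\mapsto(Q,-P)$ for HMC and $(q,p,p')\mapsto(Q',P',P)$ for AD-HMC are volume-preserving involutions that exchange $\Htot$ and $\Htot'$. They preserve the measure with density $\min\{e^{-\Htot},e^{-\Htot'}\}$, so both chains are $\pi$-reversible. With stochastic gradients the involution also reverses the list of potentials used, which preserves its law.

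\subsection*{Preliminary Results}

\begin{lem}
\label{lem:scaling}
Under Assumption~\ref{asm:convex}, $\ex_\pi e^{U/2}\le2^d$, and $\ex_\bbg e^{-\delta V}\ge e^{-\delta d}$ for $\delta\ge0$.
\end{lem}
\begin{proof}
This is a standard scaling argument; compare~\cite[Sec.~3]{BR}. Place both minimizers at the origin. Convexity gives $U(q)/2\ge U(q/2)$ and $(1+\delta)V(p)\le V((1+\delta)p)$. Integrating yields $\ex_\pi e^{U/2}\le 2^d$ and $\ex_\bbg e^{-\delta V}\ge(1+\delta)^{-d}$.
\end{proof}

\begin{lem}
\label{lem:energy}
Under Assumption~\ref{asm:convex} with $L_U=L_V=1$ and $|\eta|\le\frac14$, one leapfrog step with exact gradients satisfies $\Hamil(q_1,p_1)\le(1+\eta^2)\Hamil(q_0,p_0)$.
\end{lem}
\begin{proof}
Put $g_i=\nabla U(q_i)$ and $v=\nabla V(p_{1/2})$. Smoothness gives the inequalities on the left below, and convexity those on the right:
\begin{align*}
U(q_1)-U(q_0)&\le\eta\, g_0\cdot v+\tfrac{\eta^2}2|v|^2, & U(q_1)-U(q_0)&\le\eta\, g_1\cdot v,\\
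V(p_1)-V(p_{1/2})&\le-\tfrac\eta2 g_1\cdot v+\tfrac{\eta^2}8|g_1|^2, & V(p_{1/2})-V(p_0)&\le-\tfrac\eta2 g_0\cdot v .
\end{align*}
Add the average of the first row to the sum of the second. The linear terms cancel, so the energy increases by at most $\eta^2(|v|^2/4+|g_1|^2/8)$. With $r=|\nabla\Hamil(q_0,p_0)|$ we have $|v|\le|\nabla V(p_0)|+|g_0|/8\le1.01r$ and $|g_1|\le|g_0|+|v|/4\le1.26r$. The increase is thus at most $\eta^2r^2/2\le\eta^2\Hamil(q_0,p_0)$.
\end{proof}

\begin{lem}
\label{lem:jacobian}
Let $V\in\calS_{1/\kappa_V,1}$ and $U_0,\dots,U_K$ be smooth, with $\|\nabla^2U_k\|_{op}\le1$, and let $\tau=K\eta\le1/(4\kappa_V)$. Then $A=\partial Q/\partial q$, $B=\partial Q/\partial p$ and $D=\partial P/\partial p$ satisfy
\[
\|A-I\|_{op},\ \|D-I\|_{op}\le2\tau^2,\qquad \|B\|_{op}\le2\tau,\qquad y\cdot By\ge\frac{\tau}{2\kappa_V}|y|^2\quad(y\in\Real^d).
\]
\end{lem}
\begin{proof}
Let a dot denote the derivative in the initial direction $(x,y)$, and put $a=\max_k|\dot q_k|$ and $b=\max_k|\dot p_{k+1/2}|$. By~\eqref{eqn:leapfrog}, $|\dot q-x|\le\tau b$ and $|\dot p-y|\le\tau a$ at every stage. If $y=0$, then $b\le\tau(|x|+\tau b)$, so $b\le2\tau|x|$; this bounds $A-I$. If $x=0$, then likewise $a\le2\tau|y|$; this bounds $B$ and $D-I$. In that case $By=\eta\sum_k\nabla^2V(p_{k+1/2})\dot p_{k+1/2}$, whence $y\cdot By\ge\tau(\kappa_V^{-1}-2\tau^2)|y|^2$, which suffices.
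\end{proof}

\section{Convergence of HMC implementations in Euclidean spaces}
\label{sec:convergence}

The key lemma says that no function of the proposed position predicts a function of the initial position too well. It does not involve the Metropolis test.

\begin{lem}
\label{lem:key}
Let Assumption~\ref{asm:convex} hold, let $\tau\kappa_V\le\frac14$, and fix $U_0,\dots,U_K$ with $L_U$-Lipschitz gradients. Let $q$ and $p$ be independent, with densities proportional to $e^{-\alpha U}$ and $e^{-\beta V}$, where $\alpha,\beta\in[1,2]$. Then for all bounded Borel functions $h$ and $f$,
\[
\ex\big(h(q)-f(Q)\big)^2\ge\lambda\var h(q).
\]
\end{lem}

The proof is in Appendix~\ref{sec:key}. The Metropolis test changes the power of the variance only slightly.

\begin{lem}
\label{lem:nash}
Let Assumption~\ref{asm:convex} hold and $\tau\kappa_V\le\frac14$. Let $M$ be the operator of HMC or AD-HMC, and suppose that $\Htot'\le(1+\delta)\Htot$ for every proposal, where $0<\delta\le1$. If $\osc h\le1$, then
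\[
\var_\pi h-\var_\pi Mh\ge\lambda e^{-4\delta d}\,(\var_\pi h)^{1+2\delta}.
\]
\end{lem}
\begin{proof}
Keep only the accepted moves in~\eqref{eqn:dirichlet}. A move is accepted with probability at least $e^{-\delta\Htot}$. When it is, $Mh(X_1)=f(Q)$ for a bounded function $f$, which in AD-HMC also depends on $p'$. Fix $p'$, apply Lemma~\ref{lem:key} with $\alpha=\beta=1+\delta$, and then average over $p'$:
\[
\var_\pi h-\var_\pi Mh\ \ge\ \ex\big[e^{-\delta\Htot}(h(q)-f(Q))^2\big]
\ \ge\ \lambda\,(\ex_\bbg e^{-\delta V})^2\;\ex_\pi\big[e^{-\delta U}(h-c)^2\big].
\]
Here $c$ is the mean of $h$ for the density proportional to $e^{-(1+\delta)U}$. (For HMC only one factor $\ex_\bbg e^{-\delta V}\le1$ arises.) By H\"older's inequality,
\[
(\var_\pi h)^{1+2\delta}\le\big(\ex_\pi(h-c)^2\big)^{1+2\delta}
\le\ex_\pi\big[e^{-\delta U}(h-c)^2\big]\,\big(\ex_\pi\big[e^{U/2}(h-c)^2\big]\big)^{2\delta}.
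\]
Since $|h-c|\le1$, Lemma~\ref{lem:scaling} gives the claim with the constant $\lambda e^{-2\delta d}4^{-\delta d}\ge\lambda e^{-4\delta d}$.
\end{proof}

\begin{thm}
\label{thm:main}
Let Assumption~\ref{asm:convex} hold and $\tau\kappa_V\le\frac14$, with the notation~\eqref{eqn:parameters}. Put
\[
\delta=3K\eta^2L_UL_V,\qquad\gamma=\lambda e^{-4\delta d}.
\]
For HMC and AD-HMC with exact gradients, for every $\hat\pi$ with a bounded density relative to $\pi$, and for every $n\ge0$,
\begin{equation}
\label{eqn:main}
d_{TV}(\hat\pi^n,\pi)\le\tfrac12\osc\Big(\frac{d\hat\pi}{d\pi}\Big)\,(1+2\delta\gamma n)^{-1/(4\delta)} .
\end{equation}
\end{thm}
\begin{proof}
A proposal consists of at most $2K$ leapfrog steps. By Lemma~\ref{lem:energy}, each multiplies the total energy by at most $1+\eta^2$; in AD-HMC the momentum not in use only adds a nonnegative constant. As $K\eta^2\le\frac1{16}$, we have $(1+\eta^2)^{2K}\le1+\delta$ and $\delta\le\frac3{16}$. So Lemma~\ref{lem:nash} applies.

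Assume $\hat\pi\ne\pi$, let $h$ be $d\hat\pi/d\pi$ divided by its oscillation, and put $v_n=\var_\pi M^nh$. The operator $M$ does not increase oscillations, so $v_n-v_{n+1}\ge\gamma v_n^{1+2\delta}$. As long as $v_{n+1}>0$, convexity of $v\mapsto v^{-2\delta}$ gives
\[
v_{n+1}^{-2\delta}-v_n^{-2\delta}\ge2\delta\,v_n^{-1-2\delta}(v_n-v_{n+1})\ge2\delta\gamma .
\]
Since $v_0\le1$, it follows that $v_n\le(1+2\delta\gamma n)^{-1/(2\delta)}$. By reversibility $\hat\pi^n$ has density $M^n(d\hat\pi/d\pi)$, so $d_{TV}(\hat\pi^n,\pi)\le\frac12\osc(d\hat\pi/d\pi)\sqrt{v_n}$.
\end{proof}

For stochastic gradients only the energy estimate changes. Let $q_*$ minimize $U$, and let $b$ be the largest value of $|\nabla U_k(q_*)|/\sqrt{L_U}$ among the potentials drawn in one transition.

\begin{cor}
\label{cor:SG}
Let Assumptions~\ref{asm:convex} and~\ref{asm:oracle} hold. Suppose that $\tau\kappa_V\le\frac14$ and that $\delta:=e^{12\tau\sqrt{\kappa_U}}-1\le1$. Then the stochastic gradient versions of HMC and AD-HMC satisfy~\eqref{eqn:main} with this $\delta$ and with $\gamma=\lambda e^{-4\delta d}\,\ex e^{-\delta b^2/2}>0$.
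\end{cor}
\begin{proof}
Fix the potentials. The function $r=\sqrt{2\Hamil+b^2}$ is $1$-Lipschitz on phase space, and
\[
|\nabla V(p)|\le r,\qquad|\nabla U_k(q)|\le b+|q-q_*|\le b+\sqrt{2\kappa_UU(q)}\le\sqrt{2\kappa_U}\,r .
\]
A substep of duration $t$ therefore multiplies $r$ by at most $e^{t\sqrt{2\kappa_U}}$. The durations in a trajectory add up to $2\tau$, so a trajectory multiplies $\Hamil+b^2/2$ by at most $e^{6\tau\sqrt{\kappa_U}}$. Hence the acceptance probability is at least $e^{-\delta b^2/2}e^{-\delta\Htot}$. Conditioning on the potentials as well as on $p'$ in the proof of Lemma~\ref{lem:nash} gives that lemma with the extra factor $\ex e^{-\delta b^2/2}$. The recursion for $v_n$ is as before.
\end{proof}

\begin{rem}
Since $\log(1+x)\ge x/2$ on $[0,1]$,
\[
(1+2\delta\gamma n)^{-1/(4\delta)}\le\max\big\{e^{-\gamma n/4},\,2^{-1/(4\delta)}\big\}.
\]
Thus the bound decays geometrically until it is exponentially small in $1/\delta$. If $\delta d\le1$ in Theorem~\ref{thm:main}, then for absolute constants $c,c'>0$,
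\[
\gamma\ge c\,\frac{\min\{\tau^2,1/d\}}{\kappa_U\kappa_V^2}\ge c'\,\frac{\ell_U\ell_V}{\kappa_V}\,K\eta^2 ,
\]
whereas the rate in~\eqref{eqn:claim} is of order $K\eta^3$.
\end{rem}

\section{Ramifications}
\label{sec:ramifications}

Theorem~\ref{thm:main} departs from~\eqref{eqn:claim} in its dependence on $\hat\pi$, in restricting $K\eta$, and in its polynomial tail. We first show that a change of each kind is necessary. The energies in the examples satisfy Assumption~\ref{asm:convex} and have bounded third derivatives, so $\eta_*>0$.

\textbf{Initial distribution and trajectory length.}

\begin{pro}
\label{pro:gauss}
Consider HMC with $d=1$, $U(q)=q^2/2$ and $V(p)=p^2/2$.
\begin{enumerate}
\item If $K=1$ and $0<\eta<1$, then $\sup_{\hat\pi}d_{TV}(\hat\pi^n,\pi)=1$ for every $n$.
\item There are pairs $(K,\eta)$ with $\eta\to0$ and $K\eta$ bounded for which the chain never moves.
\end{enumerate}
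Each statement contradicts~\eqref{eqn:claim}.
\end{pro}
\begin{proof}
(1) From $x>0$ the next state is $x$ or $(1-\eta^2/2)x+\eta p$, so it is at least $x/2-|p|$. By induction on $n$, $X_n\to\infty$ in probability as $X_0=x\to\infty$.

(2) Let $K\ge3$, let $\theta$ be the $K$-th part of a full turn, and take $\eta=2\sin(\theta/2)$. One leapfrog step is a linear map with determinant $1$ and trace $2-\eta^2=2\cos\theta$. Its eigenvalues $e^{\pm i\theta}$ are distinct $K$-th roots of unity, so $\Phi$ is the identity.
\end{proof}

\textbf{The polynomial tail.}

\begin{pro}
\label{pro:slow}
Let $d=K=1$, $U(q)=q^2/2$ and
\[
V(p)=1+10p^2-(1+p^2)\cos\log(1+p^2).
\]
Then $V$ is even, $V\in\calS_{11,29}$, and $V'''$ is bounded. There are absolute constants $\eta_0,C>0$ such that, for $0<\eta\le\eta_0$, both HMC and AD-HMC satisfy
\begin{equation}
\label{eqn:lower}
\sup\big\{d_{TV}(\hat\pi^n,\pi):\ d\hat\pi/d\pi\le2\big\}\ge n^{-C/\eta^2}\qquad(n\ge2).
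\end{equation}
Both chains have spectral gap zero. Each has an initial distribution with bounded $d\hat\pi/d\pi$ from which convergence is not geometric.
\end{pro}

The proof is in Appendix~\ref{sec:slow}. For $K=1$, the order $\eta^{-2}$ of the exponent in~\eqref{eqn:main} is therefore optimal. The example also refutes~\cite[Lemma~3.2]{GLN}. The proof of that lemma controls rejections through the \emph{mean} energy error, which does not suffice for functions concentrated in the tails.

\textbf{Arbitrary initial distributions.}
Waiting for the first accepted move removes the assumption of a bounded density.

\begin{pro}
\label{pro:point}
In the setting of Theorem~\ref{thm:main}, let $\hat\pi$ be the point mass at $x$. Then
\[
d_{TV}(\hat\pi^{2n},\pi)\le\exp\big(-ne^{-\delta(U(x)+2d)}\big)
+\Big(\frac{6\kappa_V\sqrt{\kappa_U}}{\tau}\Big)^{d}e^{2U(x)}(1+2\delta\gamma n)^{-1/(4\delta)} .
\]
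In particular, the chain converges in total variation from every initial distribution.
\end{pro}
\begin{proof}
Let $Z_U=\int e^{-U}$ and $Z_V=\int e^{-V}$. Comparison with Gaussians gives $Z_U/Z_V\le\kappa_U^{d/2}$. By Lemma~\ref{lem:jacobian} and mollification, $p\mapsto Q$ and $p\mapsto P$ are injective, and their inverses have Lipschitz constants at most $m=2\kappa_V/\tau$ and $2$. The same proof applies to $\Phi^-$.

Bound the acceptance probability by $e^{\Htot-\Htot'}$. For AD-HMC, the probability of an accepted move from $x$ into a set $S$ is then at most
\[
Z_V^{-2}\iint\mathbf 1_S(Q')\,e^{U(x)-U(Q')-V(P)}\,dp'\,dp\le(2m\sqrt{\kappa_U})^de^{U(x)}\pi(S).
\]
For HMC it is at most $Z_V^{-1}\int\mathbf 1_S(Q)e^{U(x)-U(Q)}dp$, which obeys the same bound.

The total acceptance probability at $x$ is at least $e^{-\delta(U(x)+2d)}$, by $\Htot'\le(1+\delta)\Htot$ and Lemma~\ref{lem:scaling}. So the first term in the statement bounds the probability of $n$ consecutive rejections. The first accepted position is independent of the time of acceptance. Since $\delta\le\frac3{16}$, its density relative to $\pi$ is at most $(3m\sqrt{\kappa_U})^de^{2U(x)}$. Apply Theorem~\ref{thm:main} to the remaining $n$ or more transitions. The last claim follows by dominated convergence.
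\end{proof}

\textbf{A case of geometric convergence.}
With Gaussian momentum and $K=1$, HMC is the Metropolis-adjusted Langevin algorithm. A spectral gap for it is proved by isoperimetry in~\cite{LT}. It also follows from Lemma~\ref{lem:key}, because only the momentum needs to be cooled.

\begin{pro}
\label{pro:mala}
Let Assumption~\ref{asm:convex} hold with $V(p)=|p|^2/2$, and let $K=1$ and $\tau\le\frac14$. Then HMC with exact gradients satisfies $\var_\pi Mh\le(1-\lambda e^{-\tau^2d})\var_\pi h$ for all $h\in L^2(\pi)$.
\end{pro}
\begin{proof}
Put $z=\nabla U(Q)-\nabla U(q)$. A convex function with $1$-Lipschitz gradient satisfies $U(Q)-U(q)\le\nabla U(Q)\cdot(Q-q)-|z|^2/2$. Substituting~\eqref{eqn:leapfrog} gives
\[
\Hamil(Q,P)-\Hamil(q,p)\le\tfrac\eta2\,z\cdot p-\big(\tfrac12-\tfrac{\eta^2}8\big)|z|^2\le\eta^2V(p).
\]
So the acceptance probability is at least $e^{-\tau^2V(p)}$. For bounded $h$, combine~\eqref{eqn:dirichlet}, Lemma~\ref{lem:key} with $\alpha=1$ and $\beta=1+\tau^2$, and Lemma~\ref{lem:scaling}. The general case follows by density.
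\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Strong convexity and smoothness of both energies do not make adjusted leapfrog HMC geometrically convergent, so~\eqref{eqn:claim} cannot be repaired by changing its constants. They do imply~\eqref{eqn:main}. The proof needs three facts about the integrator: it is symplectic, its Jacobian obeys Lemma~\ref{lem:jacobian}, and its relative energy error is small. We have not optimized the dependence on $d$ and $\kappa_V$, and we do not claim that the threshold $\tau\kappa_V\le\frac14$ is sharp.

\appendix

\section{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

By $L^2$ approximation we may take $h$ and $f$ bounded and continuous. We may then take all the potentials smooth. Indeed, convolution with a symmetric mollifier preserves the convexity and Lipschitz constants, and the potentials and their gradients converge uniformly.

Write $\tU=\alpha U$, $\tV=\beta V$ and $\calL=\Delta-\nabla\tU\cdot\nabla$. Norms and expectations refer to the law of $(q,p)$, whose density we call $\rho$, and $\ex_p$ averages over $p$ alone. For each $u\in C_c^\infty(\Real^d)$ we construct a function $F(q,p)$ such that
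\begin{equation}
\label{eqn:three}
\ex[Ff(Q)]=0,\qquad\ex_pF=\calL u,\qquad\|F\|\le\lambda^{-1/2}\|\calL u\|.
\end{equation}
These properties give
\[
\ex[h\,\calL u]=\ex\big[(h(q)-f(Q))F\big]\le\lambda^{-1/2}\|h(q)-f(Q)\|\,\|\calL u\|.
\]
The lemma follows, because the functions $\calL u$ are dense among the square integrable functions of $q$ with mean zero. To recall why, let $\phi\in L^2$ be orthogonal to all of them. By elliptic regularity $\phi$ is smooth and $\calL\phi=0$. Hence $\|\nabla(\chi\phi)\|=\|\phi\nabla\chi\|$ for $\chi\in C_c^\infty$. Cutoffs $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ show that $\phi$ is constant.

\textbf{Orthogonality.}
Let $A_{ij}=\partial Q_i/\partial q_j$ and $B_{ij}=\partial Q_i/\partial p_j$ as in Lemma~\ref{lem:jacobian}. For a compactly supported $C^1$ vector field $w(q)$, set
\begin{equation}
\label{eqn:F}
F=\sum_{i,j}B_{ij}\,\partial_jw_i-w\cdot B\nabla\tU+w\cdot A\nabla\tV .
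\end{equation}
The inverse of a symplectic matrix $\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ is $\left(\begin{smallmatrix}D^T&-B^T\\-C^T&A^T\end{smallmatrix}\right)$. In the coordinates $(Q,P)$ we therefore have $\partial_{P_i}=\sum_j(A_{ij}\partial_{p_j}-B_{ij}\partial_{q_j})$, and so
\[
F\rho=-\sum_i\partial_{P_i}(w_i\rho).
\]
Each $w_i\rho$ and each term of this sum is integrable, and $dq\,dp=dQ\,dP$. Integrating first over $P$ at fixed $Q$ proves $\ex[Ff(Q)]=0$.

\textbf{Conditional mean.}
Let $\bar B(q)=\ex_pB$. Integration by parts in $p$ gives $\bar B_{ij}=\ex_p[Q_i\,\partial_j\tV]$. Hence $\bar B$ is $C^1$, with
\begin{equation}
\label{eqn:dB}
\partial_l\bar B_{ij}=\ex_p[A_{il}\,\partial_j\tV].
\end{equation}
Averaging~\eqref{eqn:F} and using~\eqref{eqn:dB} with $l=j$, we find
\[
\ex_pF=\dv(\bar B^Tw)-\nabla\tU\cdot\bar B^Tw .
\]
By Lemma~\ref{lem:jacobian}, $\bar B$ is invertible and $\|\bar B^{-1}\|_{op}\le m:=2\kappa_V/\tau$. We choose $w=(\bar B^{T})^{-1}\nabla u$, so that $\ex_pF=\calL u$.

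\textbf{Norm.}
Put $s=m\sqrt{\kappa_U}\,\|\calL u\|$. Bochner's formula reads
\begin{equation}
\label{eqn:bochner}
\|\calL u\|^2=\|\nabla^2u\|^2+\ex[\nabla u\cdot\nabla^2\tU\,\nabla u]\ge\|\nabla^2u\|^2+\kappa_U^{-1}\|\nabla u\|^2 .
\end{equation}
In particular $\|w\|\le s$. Integration by parts also gives
\begin{equation}
\label{eqn:score}
\ex_p\nabla\tV=0,\qquad\ex_p(x\cdot\nabla\tV)^2=\ex_p[x\cdot\nabla^2\tV x]\le2|x|^2 .
\end{equation}
By Cauchy--Schwarz, it follows that $|\ex_p[\phi\nabla\tV]|^2\le2\,\ex_p\phi^2$ for scalar functions $\phi$.

Differentiate $\bar B^Tw=\nabla u$. By~\eqref{eqn:dB} and $\ex_p\nabla\tV=0$,
\[
\bar B^T\nabla w=\nabla^2u-R,\qquad R_{jl}=\ex_p\big[((A-I)^Tw)_l\,\partial_j\tV\big].
\]
Applying the preceding inequality to each column of $R$ gives $|R|\le2\sqrt2\,\tau^2|w|\le\sqrt2\,|\nabla u|$, since $2\tau^2m=4\tau\kappa_V\le1$. Thus, by~\eqref{eqn:bochner},
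\[
\|\nabla w\|\le m\big(\|\nabla^2u\|+\sqrt2\,\|\nabla u\|\big)\le m\sqrt{1+2\kappa_U}\,\|\calL u\|\le2s .
\]
Next let $N=\big\||w|\,|\nabla\tU|\big\|$. Since $\Delta\tU\le2d$, one more integration by parts gives
\[
N^2=\ex\dv\big(|w|^2\nabla\tU\big)\le2d\,s^2+4sN,\qquad\text{so}\qquad N\le(\sqrt{2d}+4)s .
\]
Finally write $A=I+(A-I)$ in~\eqref{eqn:F}, and bound the four terms by Lemma~\ref{lem:jacobian} and~\eqref{eqn:score}:
\begin{align*}
\|F\|&\le2\tau\sqrt d\,\|\nabla w\|+2\tau N+\sqrt2\,\|w\|+2\tau^2\sqrt{2d}\,\|w\|\\
&\le2\big(1+8\tau\sqrt d\big)s=\lambda^{-1/2}\|\calL u\|.
\end{align*}
This proves~\eqref{eqn:three}. \qed

\section{Proof of Proposition~\ref{pro:slow}}
\label{sec:slow}

With $\theta=\log(1+p^2)$,
\begin{align*}
V'(p)&=20p+2p(\sin\theta-\cos\theta),\\
V''(p)&=20+2(\sin\theta-\cos\theta)+\frac{4p^2}{1+p^2}(\sin\theta+\cos\theta).
\end{align*}
So $|V''-20|\le6\sqrt2<9$, and $V'''$ is bounded. Let $s_1<s_2<\cdots$ be the solutions $s>1$ of $\cos\log s^2=1$; they form a geometric progression. For $s=s_j$ and large $j$,
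\begin{equation}
\label{eqn:defect}
V(2s)-2sV'(s)=\big(4-4\cos\log4+o(1)\big)s^2\ge3s^2 .
\end{equation}

\textbf{Intervals on which almost all moves are rejected.}
Put $t=-\eta q/2$ and $v=V'(p+t)$. One leapfrog step changes $t$ to $t-\eta^2v/2$, and it changes the energy by
\[
V(p+2t-\eta^2v/2)-V(p)-2tv+\eta^2v^2/2 .
\]
Suppose that $|t-s|\le2\epsilon s$, $|p|\le\epsilon s$ and $\eta^2\le\epsilon/29$, where $0<\epsilon\le\frac13$. The function $V'$ is $29$-Lipschitz and vanishes at $0$. Hence $|v|\le58s$, and the energy change is $V(2s)-2sV'(s)+O(\epsilon s^2)$ with an absolute implied constant. By~\eqref{eqn:defect} we can fix $\epsilon$ so that this change is at least $s^2$. Set $\eta_0=\sqrt{\epsilon/29}$.

Let $I_j=\{q:|t-s_j|\le\epsilon s_j\}$. A step from $I_j$ with $|p|\le\epsilon s_j$ moves $t$ by at most $\epsilon s_j$. Since $V$ is even, a backward step with momentum $p'$ has the same energy change as a forward step with momentum $-p'$. So the estimate also covers the second step of AD-HMC when $|p'|\le\epsilon s_j$. For either algorithm, the acceptance probability at any point of $I_j$ is therefore at most
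\[
e^{-s_j^2}+2\,\pr(|p|>\epsilon s_j)\le e^{-cs_j^2}\qquad(j\ge j_0),
\]
where $c>0$ and $j_0$ are absolute. The interval $I_j$ has length $4\epsilon s_j/\eta$ and lies in $[-3s_j/\eta,-s_j/\eta]$. After increasing $j_0$, we thus have $e^{-5s_j^2/\eta^2}\le\pi(I_j)\le\frac14$.

\textbf{Consequences.}
For $h=\mathbf 1_{I_j}$ we get $\langle h,h-Mh\rangle\le\frac43e^{-cs_j^2}\var_\pi h$, so the spectral gap is zero.

Given $n\ge2$, take the least $j\ge j_0$ with $ne^{-cs_j^2}\le\frac12$. Then $s_j^2\le C'\log n$ for an absolute constant $C'$. Let $\hat\pi$ have density $1+\mathbf 1_{I_j}-\pi(I_j)$ relative to $\pi$. With $(X_n)$ denoting the stationary chain,
\begin{align*}
\hat\pi^n(I_j)-\pi(I_j)&=\pr(X_0\in I_j,\,X_n\in I_j)-\pi(I_j)^2\\
&\ge\pi(I_j)\big(1-ne^{-cs_j^2}-\pi(I_j)\big)\ge\tfrac14\,n^{-5C'/\eta^2}.
\end{align*}
This proves~\eqref{eqn:lower}.

Finally, by~\eqref{eqn:lower} the operators $h\mapsto n^{1+C/\eta^2}(M^nh-\ex_\pi h)$ from $L^\infty(\pi)$ to $L^1(\pi)$ have unbounded norms. By the uniform boundedness principle they are unbounded on a single $h$. For small $a>0$, the function $1+a(h-\ex_\pi h)$ is then a bounded probability density from which convergence is not geometric. \qed

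\end{document}
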